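\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}_2}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\RP}{{\mathbb{RP}}}
\newcommand{\CP}{{\mathbb{CP}}}
\newcommand{\AAA}{{\mathcal A}}
\newcommand{\BB}{{\mathcal B}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remarks}[lemma]{Remarks}

\begin{document}

\title[Manifolds cut out by generic finite games]
{Manifolds cut out by generic finite games
in products of real projective spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91A06, 91A43, 14P25, 57R90}
\keywords{Generic finite games, network games, complete
intersections, Nash--Tognoli theorem, bordism}

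\begin{abstract}
Hertling and Vuji\'c attach to a finite game an arrangement of
hypersurfaces in a product of real projective spaces. For a generic
game their intersections, the strata, are closed smooth manifolds.
We ask which manifolds of positive dimension occur if the numbers of
players and strategies are arbitrary. A closed manifold is a union of
components of a stratum if and only if its tangent bundle is stably
a sum of line bundles. Each stably parallelizable one, for example
each exotic sphere, is a whole stratum of a generic game with three
players. In general the condition on the tangent bundle does not
suffice for being a whole stratum. It does suffice if one admits
games which are generic among the games on some network. The reason
is a Nash--Tognoli theorem for complete intersections: the same
condition characterizes the real loci of smooth complete
intersections in products of projective spaces.
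\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{c1}

The Nash equilibria of a finite game are governed by two kinds of
equations. Some pure strategies are not used, and some players are
indifferent between some of their pure strategies. Hertling and
Vuji\'c \cite{HV24} regard these equations as hypersurfaces in a
product $\P^\AAA W$ of real projective spaces. They prove that in a
generic game the hypersurfaces meet transversally, once redundant
equations are left out. We call the intersections {\it strata}.

Because $\P^\AAA W$ is compact, each generic game thus produces a
collection of closed smooth manifolds, and small changes of the
utilities do not change their diffeomorphism types. This paper asks
which manifolds of positive dimension arise in this way.

There is a necessary condition. The tangent bundle has to be stably
a sum of real line bundles. We call such manifolds {\it stably
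split}. The complex projective plane and the K3 surface are not
stably split. All closed manifolds of dimension at most three and
all homotopy spheres are.

Theorem \ref{t3.1} says that the condition characterizes the unions
of components of strata of generic games. It also says that each
stably parallelizable manifold is a whole stratum for an open set of
games with three players. But it exhibits a stably split manifold
which is never a whole stratum of a generic game.

The example exists only because in a generic game each player
depends on all other players. Our main result Theorem \ref{t3.2}
says that a closed manifold is a whole stratum of a generic
{\it network} game if and only if it is stably split, and that this
holds if and only if it is the real locus of a smooth complete
intersection in a product of projective spaces.

The difficulty is to get rid of additional components. The
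fundamental class of a complete intersection is dual to a product of
linear forms, and sums of such products are usually not products.
We write the characteristic numbers of a stably split manifold as a
sum of those of simple complete intersections. Then we turn the sum
into a single product with the help of new variables and the
Frobenius map. Bordism theory leads from characteristic numbers back
to manifolds.

Datta \cite{Da03} realized all real algebraic varieties as sets of
totally mixed Nash equilibria. Further universality theorems are in
\cite{BV14}\cite{Le16}\cite{VV16}. The games there are not generic
when the equilibrium set is infinite, and points at infinity play no
role. The description of the indifference equations as a section of
a sum of line bundles is used in \cite{APS25}.

Nash \cite{Na52} showed that each closed connected manifold is a
component of a real algebraic set, and Tognoli \cite{To73} removed
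the other components by a bordism argument. Their varieties need not
be complete intersections. Algebraic models which are complete
intersections go back to Seifert \cite{Se36}, see also \cite{BK96}.
Bordism of stably split manifolds was studied by Arthan and Bullett
\cite{AB82}; see \cite{So18} for the literature on the complex
analogue. We know of no earlier characterization of the real complete
intersections in products of projective spaces.

Section \ref{c2} defines the strata, and section \ref{c3} states the
results. Section \ref{c4} provides tools from bordism theory.
Section \ref{c5} proves Theorem \ref{t3.1}. Sections \ref{c6} and
\ref{c7} prove Theorem \ref{t3.2}.

\section{The strata of a finite game}\label{c2}

We follow the notations of \cite{HV24}, and we include network games
(the graphical games of \cite{KLS01}).

\begin{definition}\label{t2.1}
(a) The players form the set $\AAA=\{1,...,m\}$. Player $i$ has pure
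strategies $s^i_0,...,s^i_{n_i}$ with $n_i\geq1$. They are a basis of
a real vector space $W^i$ with coordinates
$\gamma^i_0,...,\gamma^i_{n_i}$. The simplex $G^i$ of his mixed
strategies embeds into $\P W^i$. Write $\P^\AAA W=\prod_i\P W^i$.

(b) A {\it network} is a tuple of sets $\BB^i\subset\AAA-\{i\}$.
A {\it network game} on it consists of real utility functions $U^i$,
where $U^i$ depends on the pure strategies of $i$ and of the players
in $\BB^i$. The word {\it game} alone refers to the case
$\BB^i=\AAA-\{i\}$ for all $i$. Let $\Lambda^i_j$ be the multilinear
form on $\prod_{l\in\BB^i}W^l$ which extends
$U^i(s^i_j,\cdot)-U^i(s^i_0,\cdot)$. The forms $\Lambda^i_j$ with
$j\geq1$ can be prescribed arbitrarily.

(c) In $\P^\AAA W$ consider the zero sets
$$H^{i,j}=\{\gamma^i_j=0\},\quad
H^{i,\infty}=\{\textstyle\sum_j\gamma^i_j=0\},\quad
H^{i,(j,k)}=\{\Lambda^i_j-\Lambda^i_k=0\}\ (j<k).$$
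A collection of them is {\it good} if for each $i$ the pairs $(j,k)$
in it are the edges of a forest. A {\it stratum} is the intersection
of a good collection. It is {\it regular} if the differentials of its
equations are independent at each of its points. A (network) game is
{\it generic} if all its strata are regular.
\end{definition}

For games, the density in the next lemma is contained in
\cite[Theorem 3.1 and Corollary 5.2]{HV24}.

\begin{lemma}\label{t2.2}
Fix the strategy sets and a network. The generic network games on it
form an open and dense set. A regular stratum of any network game
moves by a small isotopy under small changes of the utilities. So it
is diffeomorphic to a stratum of a generic network game on the same
network.
\end{lemma}

{\bf Proof:}
If the hyperplanes $H^{i,j}$ and $H^{i,\infty}$ in a good collection
meet, they meet transversally in a product $P$ of projective spaces.
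The other equations form a section of a vector bundle on $P$. By the
forest condition they run through all tuples of multilinear forms of
the given types, and these generate the bundle. By Sard's theorem
almost all of these sections are transversal to the zero section.
Openness and the isotopy follow from the compactness of $P$.
\hfill$\Box$

\section{Stably split manifolds and the results}\label{c3}

Manifolds are smooth and bundles are real. Cohomology has
coefficients in $\F$ if nothing else is said. A bundle is {\it split}
if it is a sum of line bundles. We write $E\sim E'$ if $E$ and $E'$
become isomorphic after adding trivial bundles. A manifold $M$ is
{\it stably split} if $TM\sim E$ for a split bundle $E$.

In the whole paper $M$ is a nonempty closed manifold of dimension
$d\geq1$. The numbers of players and strategies are free unless they
are specified.

\begin{theorem}\label{t3.1}
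(a) $M$ is diffeomorphic to a union of components of a stratum of a
generic game if and only if $M$ is stably split.

(b) If $M$ is stably split and each product of $d$ classes in
$H^1(M)$ vanishes on $[M]$, then $M$ is diffeomorphic to a stratum of
a generic game.

(c) If $M$ is stably parallelizable, there is a nonempty open set of
games with three players in which the set
$$\{\Lambda^3_1=...=\Lambda^3_{n_3}=0\}\subset\P W^1\times\P W^2,$$
where player 3 is completely indifferent, is diffeomorphic to $M$ and
lies in the interior of $G^1\times G^2$. Its product with $\{s^3_0\}$
is a stratum.

(d) There is a closed connected stably split manifold of dimension
$171$ which is not diffeomorphic to a stratum of any generic game.
\end{theorem}

A {\it smooth real complete intersection} in $\prod_i\CP^{a_i}$ is
the zero set of real multihomogeneous polynomials whose differentials
are independent at each common complex zero.

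\begin{theorem}\label{t3.2}
The following conditions are equivalent.
\begin{list}{}{}
\item[(i)] $M$ is stably split.
\item[(ii)] $M$ is diffeomorphic to a stratum of a generic network
game.
\item[(iii)] $M$ is diffeomorphic to the set of all real points of a
smooth real complete intersection in a product of projective spaces.
\end{list}
\end{theorem}

\begin{remarks}\label{t3.3}
(i) If $H^1(M)=0$, stably split means stably parallelizable. So a
simply connected $M$ is a stratum of a generic game if and only if it
is stably parallelizable. This includes all exotic spheres
\cite{KM63} and excludes $\CP^2$ and the K3 surface.

(ii) For $d\leq3$ each $M$ is stably split. Stable bundles on $M$ are
then classified by $w_1$ and $w_2$, and Wu's formula gives
$w_2(M)=w_1(M)^2$. So $TM\sim3\det TM$.

(iii) With two players all strata are products of two projective
spaces. So three is the least possible number in Theorem
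\ref{t3.1} (c). No fixed number works in part (a). The
Stiefel--Whitney classes of a stratum are polynomials in $m$ classes
of degree one (see \eqref{4.2}). For $(\RP^2)^k$ this forces
$m\geq k$, as one sees from $w_k$ modulo all squares of classes of
degree one.

(iv) We do not characterize the whole strata of generic games when
each player depends on all others. Parts (b) and (d) of Theorem
\ref{t3.1} give a sufficient condition and an obstruction.
\end{remarks}

\section{Zero sets and bordism}\label{c4}

On $P=\prod_{i=1}^n\RP^{a_i}$ let $y_i\in H^1(P)$ be the hyperplane
class of the $i$-th factor. For a class $v$ of degree one, $L_v$ is
the line bundle with $w_1=v$. A section is called {\it transversal}
if it is transversal to the zero section. We fix
\begin{equation}\label{4.1}
Q:=2^{d+2}.
\end{equation}

\begin{lemma}\label{t4.1}
(a) For each $k\geq0$ there is a real $2^k\times2^k$ matrix $C(x)$,
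linear in $x\in\R^{k+1}$, with $C(x)^TC(x)=|x|^2\cdot{\bf1}$.

(b) The sum of $Q/2$ copies of any line bundle on a manifold of
dimension at most $d+1$ is trivial.

(c) If $Z\subset P$ is the $d$-dimensional zero set of a transversal
section of a split bundle $E$, then $Z$ is stably split.
\end{lemma}

{\bf Proof:}
(a) Start with $C(x)=x$ and pass from $C(x)$ to
$\left(\begin{smallmatrix}C(x)&t\\-t&C(x)^T\end{smallmatrix}\right)$.

(b) The matrix for $k=d+1$ trivializes $Q/2$ copies of the Hopf
bundle on $\RP^{d+1}$, from which the line bundle is induced.

(c) On $Z$ we have
\begin{equation}\label{4.2}
TZ\oplus E\sim\bigoplus_i(a_i+1)L_{y_i}.
\end{equation}
Add $(Q-1)E$ on both sides and use (b). \hfill$\Box$

\medskip
Let $\tau$ be a virtual bundle on a space $B$. Denote by
$\Omega_d(B,\tau)$ the bordism group of closed $d$-manifolds $N$ with
a map $\varphi:N\to B$ and a stable trivialization of
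$TN+\varphi^*\tau$. By Pontryagin--Thom it is $\pi_d$ of the Thom
spectrum $B^\tau$, whose Thom class we put in degree $0$. The zero
set of a transversal section of a bundle $E$ on $P$ of rank
$\dim P-d$ gives a class in $\Omega_d(P,E-TP)$. The following
converse is standard, compare \cite{Ko81}.

\begin{lemma}\label{t4.2}
Let $E$ be a bundle on $P$ of rank $c=\dim P-d\geq d+3$. Let $Z$ be
the possibly empty zero set of a transversal section $s$. Suppose
that $\varphi:M\to P$, with some stable trivialization, has the same
class in $\Omega_d(P,E-TP)$ as $Z$. Then there are embeddings
$M\to P$ arbitrarily $C^0$-close to $\varphi$ whose images are zero
sets of transversal sections of $E$.
\end{lemma}

{\bf Proof:}
Let $Y$ be a bordism from $Z$ to $M$. As $\dim P\geq2d+3$, general
position gives an embedding $Y\subset P\times[0,1]$, transversal to
the boundary, which approximates the given map to $P$ and meets
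$P\times\{0\}$ in $Z$ and $P\times\{1\}$ in $M$. Its normal bundle is
stably isomorphic to $E|_Y$ by an isomorphism which extends $ds$.
Because of $c>\dim Y$ there is also a true isomorphism which extends
$ds$. It yields a transversal section on a closed tubular
neighborhood $\mathcal T$ of $Y$ with zero set $Y$. After a linear
interpolation near $Z$ and shrinking $\mathcal T$, this section
agrees with $s$ over $P\times\{0\}$.

The obstructions to an extension to $P\times[0,1]$ without further
zeros lie in the groups with local coefficients
$$H^{i+1}\bigl(P\times[0,1],(P\times\{0\})\cup\mathcal T;
\pi_i(S^{c-1})\bigr)\cong H^i\bigl(Y,Z;\pi_i(S^{c-1})\bigr).$$
They vanish for $i\leq d+1<c-1$ and for $i>\dim Y$. Restrict a smooth
extension to $P\times\{1\}$. \hfill$\Box$

\medskip
The next proposition says that characteristic numbers detect bordism
as soon as enough spare line bundles are available. It is a variant
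of the structure of the bordism of split manifolds in \cite{AB82}.
We give a proof of the form which we need.

\begin{proposition}\label{t4.3}
There is a number $p\geq1$, which depends only on $d$, with the
following property. Let $\tau$ be a virtual bundle on
$B=(\RP^\infty)^n$. Put $B'=B\times(\RP^\infty)^p$ and
$\tau'=\tau-L'_1-...-L'_p$, where the $L'_l$ are the Hopf bundles of
the new factors. Then the map
$$\Omega_d(B',\tau')\to H_d(B'),\quad(N,\varphi)\mapsto\varphi_*[N],$$
is injective.
\end{proposition}

{\bf Proof:}
Choose a finite sub Hopf algebra $\mathfrak A$ of the Steenrod
algebra which contains all elements of degree at most $d+2$
\cite{Mi58}. It is injective as a graded module over itself, and the
tensor product of a free module with any module is free
\cite[ch.~12]{Ma83}. Let $b$ be its top degree, and let $X_0$ be the
Thom spectrum of $-L'_1-...-L'_b$ on $(\RP^\infty)^b$.

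The Thom class generates a free module over the Steenrod algebra in
$H^*(MO)$ \cite{Th54}. The map $H^*(MO)\to H^*(X_0)$ is injective up
to degree $b$, because $w_1,...,w_b$ go to the complete symmetric
polynomials. Therefore $H^*(X_0)$ is the direct sum of $\mathfrak A$
and a module in degrees $\geq1$.

Put $p=b(d+3)$ and $X=(B')^{\tau'}=B^\tau\wedge X_0^{\wedge(d+3)}$.
Then $H^*(X)$ is the direct sum of a free $\mathfrak A$-module and a
module in degrees $\geq d+3$. The free generators of degree at most
$d+2$ define a map from $X$ to a finite wedge $K$ of suspensions of
the Eilenberg--MacLane spectrum $H\F$. It is an isomorphism in
cohomology up to degree $d+2$.

The integral homology groups of $K$ are finite $2$-groups. So are
those of $X$, as they are the homology groups of a finite $2$-group
with a nontrivial orientation character. The Hurewicz theorem for the
cofiber gives $\pi_d(X)\cong\pi_d(K)$, and $\pi_d(K)\to H_d(K)$ is
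injective. \hfill$\Box$

\section{Proof of Theorem \ref{t3.1}}\label{c5}

First we replace smooth equations by multilinear ones. The point is
that the auxiliary variables create no real solutions at infinity.

\begin{proposition}\label{t5.1}
Let $Z\neq\emptyset$ be the zero set of a transversal section of a
split bundle $E$ on $P=\prod_{i=1}^n\RP^{a_i}$, where $n,a_i\geq1$.

(a) $Z$ is diffeomorphic to a stratum of a generic network game.

(b) If $E$ is trivial, there are $b\geq1$ and forms on
$P\times\RP^b$, multilinear in all $n+1$ factors, which transversally
cut out the graph of a map $Z'\to\R^b\subset\RP^b$. Here $Z'$ arises
from $Z$ by an arbitrarily small isotopy. Moreover $Z$ is
diffeomorphic to a stratum of a generic game with $n+2$ players.
\end{proposition}

{\bf Proof:}
Let $x^i$ be homogeneous coordinates on the $i$-th factor and
$x=x^1\otimes...\otimes x^n\in\R^{k+1}$. The functions
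$x_\mu x_\nu/|x|^2$ embed $P$ into a Euclidean space. So the algebra
$\mathcal R$ which they generate is $C^1$-dense in $C^\infty(P)$.

Consider systems of equations on $P\times\RP^\kappa$ of the shape
\begin{equation}\label{5.1}
A(x)\eta=\eta_0\,a(x),\qquad(\eta_0:\eta)\in\RP^\kappa,
\end{equation}
where the square matrix $A(x)$ and the vector $a(x)$ are linear in
$x$, and $A(x)$ is invertible for all real $x\neq0$. There is no real
solution with $\eta_0=0$. So \eqref{5.1} transversally cuts out the
graph of the map $\eta(x)=A(x)^{-1}a(x)$ on $P$. Say that it
{\it represents} a function $g$ if $g=\lambda(1,\eta(x))$ for a
linear form $\lambda$.

The empty system represents $1$. If $g$ is represented by $\lambda$,
add unknowns $\eta'\in\R^{2^k}$ and the equations
$$C(x)\eta'=x_\nu\,\lambda(\eta_0,\eta)\,e_1,$$
where $e_1$ is the first unit vector. The new system is block
triangular, so it has again the shape \eqref{5.1}. Its solution has
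$\eta'=g\,x_\nu C(x)^Te_1/|x|^2$. The linear map $x\mapsto C(x)^Te_1$
is injective. Therefore all functions $g\,x_\mu x_\nu/|x|^2$ are now
represented. So any finitely many elements of $\mathcal R$ are
represented by one system, and we can assume $\kappa>\operatorname{rank}E$.

Each summand of $E$ is $\bigotimes_{i\in J}L_{y_i}$ for some
$J\subset\{1,...,n\}$. Its smooth sections are combinations, with
smooth coefficients, of the monomials which are multilinear in the
$x^i$, $i\in J$. Approximate the coefficients of the given section by
elements of $\mathcal R$. This moves $Z$ by a small isotopy to $Z'$.
Choose a system \eqref{5.1} which represents the new coefficients,
and replace each of them by its linear form $\lambda(\eta_0,\eta)$.
For each summand of $E$ this gives an equation which is multilinear
in $(\eta_0,\eta)$ and the $x^i$, $i\in J$. Together with \eqref{5.1}
these equations transversally cut out the graph of $\eta(x)$ over
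$Z'$.

(a) Take $n+1$ players with the spaces
$\RP^{a_1},...,\RP^{a_n},\RP^\kappa$ and arbitrary utilities. For
each equation add a player $i$ with two strategies. Let $\BB^i$
consist of the factors in which the equation is multilinear, and let
$\Lambda^i_1$ be the equation. The hypersurfaces $H^{i,(0,1)}$ and
$H^{i,1}$ of the added players meet in a regular stratum which is
diffeomorphic to $Z$. Apply Lemma \ref{t2.2}.

(b) Now all $J$ are empty. The equations from $E$ are independent
linear forms in $(\eta_0,\eta)$. They define a subspace
$\RP^b\subset\RP^\kappa$. The restrictions of the $\kappa$ equations
\eqref{5.1} to $P\times\RP^b$ are the desired forms. Use them as the
forms $\Lambda^{n+2}_1,...,\Lambda^{n+2}_\kappa$ of one added player.
Intersect all $H^{n+2,(0,j)}$ and $H^{n+2,j}$ with $j\geq1$, and
apply Lemma \ref{t2.2}. \hfill$\Box$

\begin{lemma}\label{t5.2}
Let $M=\partial Y$, where $Y$ is compact and
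$TY\sim L_1\oplus...\oplus L_n$ with $n\geq1$ line bundles. Then $M$
is diffeomorphic to the zero set of a transversal section of a
trivial bundle on $P=(\RP^Q)^n$. If the $L_i$ are trivial on $M$, the
zero set can be chosen in any neighborhood of a point.
\end{lemma}

{\bf Proof:}
Let $\varphi:Y\to P$ classify the $L_i$. In the second case take it
constant on $M$. By Lemma \ref{t4.1} (b),
$\varphi^*TP\sim\bigoplus(Q+1)L_i\sim TY$. So $M$ represents $0$ in
$\Omega_d(P,-TP)$. Apply Lemma \ref{t4.2} to a constant nonzero
section of the trivial bundle of rank $nQ-d\geq d+3$. \hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{t3.1}:}
(a) The condition is necessary by Lemma \ref{t4.1} (c). If it holds,
Lemma \ref{t5.2} for $Y=M\times[0,1]$ and Proposition \ref{t5.1} (b)
realize the disjoint union of two copies of $M$ as a stratum.

(b) Classify the line bundles of a stable splitting of $TM$ by a map
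to $B=(\RP^\infty)^n\subset B'$. By Proposition \ref{t4.3} for
$\tau=-\sum L_{y_i}$, the class of $M$ in $\Omega_d(B',\tau')$ is
zero. So $M$ bounds a stably split manifold. Apply Lemma \ref{t5.2}
and Proposition \ref{t5.1} (b).

(c) The transfer $\Omega_d^{fr}(\RP^\infty)\to\Omega_d^{fr}$ sends a
stably framed manifold $N$ with a line bundle $L$ to the double cover
$S(L)$ with the lifted framing. The Kahn--Priddy theorem \cite{KP78}
says that for $d\geq1$ its image contains the $2$-primary part of the
finite group $\Omega^{fr}_d$. The trivial covers give
$2\Omega_d^{fr}$. So the transfer is surjective, and there is a
framed bordism $Y_0$ from some $S(L)$ to $M$.

Glue the disc bundle $D(L)$ to $Y_0$. The result $Y$ has boundary
$M$. The framing of $N$ identifies $TD(L)$ stably with the pullback
of $L$. On $S(L)$ this pullback is trivialized by the outer normal,
and the identification becomes the lifted framing. So $TY$ is stably
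one line bundle, which is trivial on $Y_0$.

Apply Lemma \ref{t5.2} and Proposition \ref{t5.1} (b) with $n=1$.
Both projections of the resulting copy of $M$ in $\RP^Q\times\RP^b$
are compact subsets of affine charts. Take as pure strategies of the
players 1 and 2 the vertices of large simplices in these charts.
Lemma \ref{t2.2} gives the open set.

(d) Let $M$ be the projectivization of $\bigoplus_\ell3L_\ell$ over
$(\RP^{31})^4$, where $\ell$ runs through all 16 classes of degree
one. It has dimension $124+47=171$. Its cohomology is generated by
the five-dimensional space $H^1(M)$, with no relations up to degree
31. If $u$ is the tautological class, then $TM$ is stably the sum of
the bundles $3L_{u+\ell}$ and of 32 copies of each of the four Hopf
bundles. So $M$ is stably split, and the power sum characteristic
class of degree 31 is
\begin{equation}\label{5.2}
s_{31}(TM)=\sum_\ell(u+\ell)^{31}.
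\end{equation}

The 31st powers of the nonzero linear forms $\sum_{i=1}^5c_ix_i$ over
$\F$ are linearly independent. Indeed, the coefficients of
$\prod_{k=0}^4\sum_ic_ix_i^{2^k}$ comprise all products
$\prod_{i\in J}c_i$ with $J\neq\emptyset$, and these span the
functions on $\F^5-\{0\}$.

Suppose that $M$ is a stratum of a generic game with $m$ players.
Then it is the zero set of a transversal section of
$\bigoplus_ir_iL_{\sigma+y_i}$ on $\prod_{i=1}^m\RP^{a_i}$, where
$\sigma=y_1+...+y_m$ and $a_i,r_i\geq0$. Write $\bar f\in H^*(M)$ for
the class of $f\in\F[y_1,...,y_m]$. By \eqref{4.2} and \eqref{5.2},
the 16 classes $u+\ell$ occur among the classes $\bar y_i$ and
$\bar\sigma+\bar y_i$. Especially $f\mapsto\bar f$ is surjective.

Let $\operatorname{Res}$ denote the coefficient of
$(y_1\cdots y_m)^{-1}$ in a Laurent polynomial. Then
$$\langle\bar f,[M]\rangle=\operatorname{Res}(f\omega)\quad
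\textup{with}\quad\omega=\prod_i(\sigma+y_i)^{r_i}y_i^{-a_i-1}.$$
Put $p_i=y_i(\sigma+y_i)$ and
$I=\{i\,|\,\bar y_i\neq0,\ \bar y_i\neq\bar\sigma\}$. Let
$v=\sum_{i\in I}c_iy_i$ satisfy $\bar v=0$, and let $i\neq j$ be in
$I$. The derivation
$\partial=\partial/\partial y_i+\partial/\partial y_j$ kills $\sigma$
and all other $y_l$. So $\partial(fp_ip_j\omega)$ is a polynomial
multiple of $\omega$ for each polynomial $f$. With $\bar v=0$ this
gives
$$0=\operatorname{Res}\partial(vfp_ip_j\omega)
=(c_i+c_j)\,\langle\bar f\bar p_i\bar p_j,[M]\rangle.$$
We have $\bar p_i\bar p_j\neq0$, so Poincar\'e duality shows
$c_i=c_j$. Thus the $\bar y_i$ with $i\in I$ satisfy at most one
nontrivial linear relation, and $|I|\leq6$. But then there are at
most $2\cdot6+1<16$ nonzero classes among all $\bar y_i$ and
$\bar\sigma+\bar y_i$, a contradiction. \hfill$\Box$

\section{Characteristic numbers of stably split manifolds}\label{c6}

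The manifolds in part (b) of the following definition are Milnor's
generators of the unoriented bordism ring \cite{Mi65}. We need that
they still generate if one keeps track of each line bundle in a
splitting of the normal bundle.

\begin{definition}\label{t6.1}
(a) A {\it labelling} of a closed manifold $N$ is a sequence
$L_1,L_2,...$ of line bundles, almost all trivial, such that
$TN\oplus L_1\oplus...\oplus L_n$ is stably trivial for large $n$.
It defines the linear map
$$\Phi_N:\F[y_1,y_2,...]\to\F,\quad
f\mapsto\langle f(w_1(L_1),w_1(L_2),...),[N]\rangle.$$

(b) A {\it basic} manifold of dimension $j\in\{1,...,d\}$ is one of
the following. Either it is $\RP^j\subset\RP^{Q-1}$, cut out by
$Q-1-j$ coordinates. Or it is the hypersurface
$\{\sum_{\nu=0}^ax_\nu x'_\nu=0\}$ in
$\RP^a\times\RP^b\subset(\RP^{Q-1})^2$ with $2\leq a\leq b$ and
$a+b=j+1$, cut out by coordinates and by this bilinear equation.

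(c) An {\it elementary} manifold is a product
$N\subset(\RP^{Q-1})^k$ of basic manifolds with $\dim N\leq d$,
labelled as follows. The line bundles of its equations are put at any
distinct indices, and the other $L_i$ are trivial.
\end{definition}

By Lemma \ref{t4.1} (b), part (c) does define a labelling, and each
stably split $M$ has a labelling.

\begin{proposition}\label{t6.2}
For each labelling of $M$ there are finitely many elementary
manifolds $N_\alpha$ of dimension $d$ with
$\Phi_M=\sum_\alpha\Phi_{N_\alpha}$.
\end{proposition}

The proof needs a combinatorial lemma. Consider polynomials over $\F$
in variables $X_{i,j}$ with {\it row} $i\geq1$ and {\it column}
$j\geq1$. Call a polynomial {\it admissible} if each of its monomials
has degree at most one in each row. Call a column $j$ {\it special}
if $j+1$ is a power of 2. Call a polynomial {\it invariant} if for
each special $j$ it is unchanged by the substitution
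$X_{i,j}\mapsto X_{i,j}+t$, made for all $i$ at once with a new
variable $t$. A {\it standard product} is a product of factors
$$X_{i,j}+X_{i',j}\quad(j\textup{ special})\qquad\textup{and}\qquad
X_{i,j}\quad(j\textup{ not special})$$
in which no row occurs twice. The case of one column in the next
lemma is known from the theory of designs \cite{GJ73}.

\begin{lemma}\label{t6.3}
Each admissible invariant polynomial $F$ is a sum of standard
products.
\end{lemma}

{\bf Proof:}
In such a sum the rows which do not occur in $F$ can be renamed
injectively. So they can be kept apart from any finitely many other
rows. We can assume that $F$ is homogeneous in each column. We use
induction on its degree $r$. The case $r=0$ is trivial.

The derivative $\partial F/\partial X_{i,j}$ is admissible and
invariant and does not involve row $i$. Let $i'$ be a new row. By
induction $(X_{i,j}+X_{i',j})\,\partial F/\partial X_{i,j}$ is a sum
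of standard products. Adding it to $F$ replaces $X_{i,j}$ by
$X_{i',j}$. So we can assume that the variables of $F$ lie in
distinct rows.

The invariance conditions for different columns concern different
variables. Therefore $F$ is a sum of products of admissible invariant
polynomials, one for each column, in the variables of $F$. If at
least two columns occur, the factors have degree less than $r$ and
disjoint rows, and the induction applies. If only one column occurs
and it is not special, there is nothing to prove.

There remains one special column, with variables $X_1,...,X_n$. We
show by induction on $n$, for all degrees $r$, that $F$ is a sum of
standard products in these variables. Let $r\geq1$. Suppose $n<2r$.
For $|J|=r$ the coefficient of $\prod_{i\in J}X_i$ is the value of
$F$ at the indicator vector of $J$. By invariance with $t=1$ it is
also the value at the indicator vector of the complement, which has
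fewer than $r$ elements. So $F=0$. Suppose $n\geq2r$. Write
$\partial F/\partial X_n=\sum_\nu F_\nu$ with standard products
$F_\nu$ in $X_1,...,X_{n-1}$. Each uses $2r-2$ variables, so it
misses some $X_{i_\nu}$ with $i_\nu<n$. Then
$F+\sum_\nu(X_n+X_{i_\nu})F_\nu$ does not involve $X_n$.
\hfill$\Box$

\medskip
{\bf Proof of Proposition \ref{t6.2}:}
Encode $\Phi_N$ by the admissible polynomial
$$F_N=\sum_{y^a}\Phi_N(y^a)\,X^{(a)},\qquad
X^{(a)}=\prod_{i:\,a_i>0}X_{i,a_i},$$
where $y^a$ runs through all monomials. The degree of $X^{(a)}$ is
the number of variables in $y^a$. Suppose $F_M\neq0$. Let $F$ be its
homogeneous part of lowest degree $r$. Then $1\leq r\leq d$.

We claim that $F$ is invariant. Let $j=2^k-1$. The Milnor basis
elements with one entry in the $k$-th place form a multiplicative
stable operation $\theta=\sum_{c\geq0}t^c\,Sq(0,...,0,c)$ with
$\theta(v)=v+tv^{j+1}$ for classes $v$ of degree one \cite{Mi58}.
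It multiplies the Thom class of the normal bundle of $M$ by
$\prod_i(1+t\,w_1(L_i)^j)$. The fundamental class of the Thom space
is spherical, so it vanishes on the image of each operation of
positive degree. Hence for each monomial $y^a$ and each $c\geq1$ the
map $\Phi_M$ vanishes on the coefficient of $t^c$ in
$$y^a\prod_i(1+ty_i^j)^{a_i+1}.$$
Let $y^a$ involve $r-c$ variables. The map $\Phi_M$ vanishes on all
monomials with fewer than $r$ variables. What remains is
$$\sum_J\Phi_M\Bigl(y^a\prod_{i\in J}y_i^j\Bigr)=0,$$
where $J$ runs through the sets of $c$ indices $i$ with $a_i=0$. The
left side is the coefficient of $t^cX^{(a)}$ in $F$ after the
substitution in column $j$. This proves the claim. By Lemma
\ref{t6.3}, $F$ is a sum of standard products with $r$ factors, and
we can assume that in each of them the columns of the factors add up
to $d$.

Let $N$ be basic of dimension $j$. Then $F_N$ has no constant term,
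and its linear part is $\sum_i\Phi_N(y_i^j)X_{i,j}$. For $\RP^j$ this
is the sum of the $X_{i,j}$ over any chosen $Q-1-j$ rows. Two such
sums add up to $X_{i,j}+X_{i',j}$. For even $j$ the number $Q-1-j$ is
odd, so also $X_{i,j}$ is a sum of such linear parts. If $j$ is odd
and not special, let $a$ be the largest power of 2 which divides
$j+1$, and $b=j+1-a$. Then $2\leq a\leq b$ and $\binom{a+b}{a}$ is
odd. So the linear part for the hypersurface in $\RP^a\times\RP^b$ is
$X_{i,j}$, where $i$ is the index of the bilinear equation.

Thus each factor of a standard product is the linear part of a sum of
polynomials $F_N$. We can use disjoint sets of indices for different
factors. For such labellings $F_{N\times N'}=F_NF_{N'}$. So $F$ is
the part of lowest degree of a sum of polynomials $F_N$ with $N$
elementary of dimension $d$. Replace $M$ by its disjoint union with
these $N$. This raises $r$. After at most $d$ steps the polynomial is
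zero. \hfill$\Box$

\section{Proof of Theorem \ref{t3.2}}\label{c7}

The following lemma turns sums into products of linear forms.

\begin{lemma}\label{t7.1}
Let $q\neq0$ be a homogeneous polynomial over $\F$. There are new
variables $t_0,...,t_k$, exponents $b_0,...,b_k\geq1$ and a product
$h$ of linear forms in the old and new variables such that $q^2$ is
the coefficient of $t_0^{b_0}\cdots t_k^{b_k}$ in $h$.
\end{lemma}

{\bf Proof:}
By Valiant \cite{Va79}, each polynomial over a field is the
determinant of a matrix whose entries are variables or constants.
Take such a matrix for $q$ of size $\nu>\deg q$, and replace its
entries $1$ by $t_0$. The new matrix $D$ has determinant
$t_0^{\nu-\deg q}q$. The symmetric matrices over $\F$ are spanned by
the matrices $vv^T$. So we can write
$$\begin{pmatrix}0&D\\D^T&0\end{pmatrix}
=A\cdot\operatorname{diag}(\ell_1,...,\ell_s)\cdot A^T$$
with linear forms $\ell_j$ and a $2\nu\times s$ matrix $A$ over $\F$,
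which must have rank $2\nu$. The Cauchy--Binet formula gives
$$(\det D)^2=\sum_{|J|=2\nu}\det(A_J)\prod_{j\in J}\ell_j.$$
Let $k=s-2\nu$, and let $K$ be an $s\times k$ matrix whose columns
are a basis of $\ker A$. The matrix $A_J$ is singular if and only if
a nonzero vector in $\ker A$ is supported in $J$, so if and only if
the rows of $K$ outside $J$ form a singular matrix. Over $\F$ the
permanent equals the determinant. Therefore $(\det D)^2$ is the
coefficient of $t_1\cdots t_k$ in
$h=\prod_j(\ell_j+\sum_{l=1}^kK_{jl}t_l)$. \hfill$\Box$

\begin{proposition}\label{t7.2}
Let $M$ be stably split. There are a product $P$ of real projective
spaces, each of dimension at least $d+1$, a split bundle $E$ on $P$
of rank $\dim P-d$ and a map $\varphi:M\to P$ such that
$TM\oplus\varphi^*E\sim\varphi^*TP$ and such that $\varphi_*[M]$ is
Poincar\'e dual to the top Stiefel--Whitney class of $E$.
\end{proposition}

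{\bf Proof:}
Choose a labelling $(L_i)$ of $M$ and manifolds $N_\alpha$ as in
Proposition \ref{t6.2}. Let $n\geq1$ bound all indices which are used
by $M$ and the $N_\alpha$. If $\Phi_M=0$, take $P=(\RP^{Q-1})^n$,
$E=\bigoplus_iL_{y_i}\oplus\R^{n(Q-2)-d}$ and the map $\varphi$ which
classifies the $L_i$. From now on suppose $\Phi_M\neq0$.

For a power $R$ of 2 and a polynomial $f$ over $\F$, let $\int_Rf$ be
the coefficient of the product of the $(R-1)$-th powers of all
variables of the ring in question. The $R$-th powers of the variables
generate an ideal which contains the $R$-th power of each linear
form, and the top degree part of the quotient is $\F$. So $\int_R$
does not depend on the choice of a basis of the linear forms. If
$\rho$ is a graded surjection of polynomial rings, and if
$v_1,...,v_l$ is a basis of the linear forms in its kernel, then
\begin{equation}\label{7.1}
\int_Rf\cdot(v_1\cdots v_l)^{R-1}=\int_R\rho(f).
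\end{equation}

{\it Step 1: A product for each summand.}
Work in $\F[y]=\F[y_1,...,y_n]$. Put $c=n(Q-1)-d\geq n$, and put
$y_i:=0$ for $n<i\leq c$. We claim that for each $\alpha$ there are
linear forms $\ell_{\alpha1},...,\ell_{\alpha c}$ whose classes on
$N_\alpha$ are zero and which satisfy
\begin{equation}\label{7.2}
\Phi_{N_\alpha}(f)=\int_Qf\cdot\prod_{i=1}^c(y_i+\ell_{\alpha i})
\qquad\textup{for }f\in\F[y].
\end{equation}
Let $N_\alpha\subset(\RP^{Q-1})^k$, with hyperplane classes
$u_1,...,u_k$. Let $I$ be the set of the $k(Q-1)-d$ indices of its
equations. Let $\rho:\F[y]\to\F[u_1,...,u_k]$ send $y_i$ to the class
of the $i$-th equation if $i\in I$ and to $0$ otherwise. It is
surjective, because in each factor some coordinate is an equation.
By \eqref{7.1},
$$\Phi_{N_\alpha}(f)=\int_Q\rho\Bigl(f\prod_{i\in I}y_i\Bigr)
=\int_Qf\cdot\prod_{i\in I}y_i\cdot(v_1\cdots v_{n-k})^{Q-1}.$$
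There are $c-|I|$ factors $v_l$, counted with multiplicity. Write
them in any order as $y_i+\ell_{\alpha i}$ with $i\notin I$, and put
$\ell_{\alpha i}=0$ for $i\in I$. Then $\rho(\ell_{\alpha i})=0$ for
all $i$, and the claim holds.

{\it Step 2: A common product, up to a $Q$-th power.}
Let $\Gamma=\{(\alpha,i)\,|\,\ell_{\alpha i}\neq0\}$. Take a new
variable $z_{\alpha i}$ for each pair in $\Gamma$, and put
$z_{\alpha i}:=0$ for the other pairs. Define in $\F[y,z]$
\begin{equation}\label{7.3}
e=\prod_{i=1}^c\Bigl(y_i+\sum_\alpha z_{\alpha i}\Bigr)\cdot
\prod_{(\alpha,i)\in\Gamma}\ell_{\alpha i}\,z_{\alpha i}^{Q-1}\,
(z_{\alpha i}+\ell_{\alpha i})^{Q-1}.
\end{equation}
Let $\Delta=\prod_\Gamma\ell_{\alpha i}\neq0$, and let $R>\deg\Delta$
be a power of 2. Choose a monomial $y^a$ of $\Delta$ and put
$g=(y_1\cdots y_n)^{R-1}/y^a$. As $\Delta$ is homogeneous,
\begin{equation}\label{7.4}
\Delta g\equiv(y_1\cdots y_n)^{R-1}\mod(y_1^R,...,y_n^R).
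\end{equation}
Let $\rho_\alpha:\F[y,z]\to\F[y]$ be the substitution
$z_{\alpha i}\mapsto\ell_{\alpha i}$ and $z_{\beta i}\mapsto0$ for
$\beta\neq\alpha$. Put
$\zeta_\alpha=\prod_{(\beta,i)\in\Gamma}
(z_{\beta i}+\rho_\alpha(z_{\beta i}))$. Then \eqref{7.3} shows
$$e=e_\alpha\zeta_\alpha^{Q-1}\qquad\textup{with}\qquad
\rho_\alpha(e_\alpha)=\Delta^Q\prod_{i=1}^c(y_i+\ell_{\alpha i}).$$
For $f\in\F[y,z]$ the formulas \eqref{7.1}, \eqref{7.4} and
\eqref{7.2} give
\begin{align*}
\int_{QR}fe\,(g\zeta_\alpha^{R-1})^Q
&=\int_{QR}\rho_\alpha(f)\,(\Delta g)^Q\prod_i(y_i+\ell_{\alpha i})\\
&=\Phi_{N_\alpha}(\rho_\alpha(f))=\Phi_{N_\alpha}(f|_{z=0}).
\end{align*}
The last equality holds because the $\ell_{\alpha i}$ are zero on
$N_\alpha$. Put $q=g\sum_\alpha\zeta_\alpha^{R-1}$. The $Q$-th power
is additive, so the sum over $\alpha$ is
\begin{equation}\label{7.5}
\int_{QR}f\,e\,q^Q=\Phi_M(f|_{z=0}).
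\end{equation}
Especially the homogeneous polynomial $q$ is not zero.

{\it Step 3: The bundle.}
Take $h$ and $b_0,...,b_k$ from Lemma \ref{t7.1}. Let $P$ have a
factor $\RP^{QR-1}$ for each of the variables $y_i$ and
$z_{\alpha i}$, and a factor $\RP^{b_lQ/2}$ for each $t_l$. Let $E$
be the sum of the $L_v$, where $v$ runs with multiplicities through
the linear factors of $e\,h^{Q/2}$. Let $\varphi$ classify $L_i$ in
the factor of $y_i$ and be constant in the other factors.

The exponents of the $t_l$ in $h^{Q/2}$ are multiples of $Q/2>d$, and
the coefficient of $\prod_lt_l^{b_lQ/2}$ is $q^Q$. So for a monomial
$f$ of degree $d$ in $y,z,t$, the number
$\langle f\,e\,h^{Q/2},[P]\rangle$ is zero if $f$ involves some
$t_l$, and otherwise it is given by \eqref{7.5}. In both cases it
equals $\langle\varphi^*f,[M]\rangle$. It is not zero for all $f$, so
$E$ has rank $\dim P-d$, and its top class $e\,h^{Q/2}$ is dual to
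$\varphi_*[M]$.

Finally set $z=0$ and $t=0$ in the factors of $e\,h^{Q/2}$. The first
product in \eqref{7.3} leaves $y_1,...,y_n$ and zeros. The second
leaves zeros and $Q$ copies of each $\ell_{\alpha i}$. Each factor of
$h$ occurs $Q/2$ times. By Lemma \ref{t4.1} (b),
$\varphi^*E\sim L_1\oplus...\oplus L_n$. So $TM\oplus\varphi^*E$ is
stably trivial, and by the same lemma so is $\varphi^*TP$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{t3.2}:}
(i)$\Rightarrow$(ii). Take $P=\prod_i\RP^{a_i}$, $E$ and $\varphi$
from Proposition \ref{t7.2} and $p$ from Proposition \ref{t4.3}. Put
$$P'=P\times(\RP^Q)^p,\qquad E'=E\oplus\bigoplus_{l=1}^pQL'_l,\qquad
\varphi'=(\varphi,\textup{constant}).$$
Embed $P\subset B$ and $P'\subset B'$ by replacing each factor with
$\RP^\infty$. Line bundles extend, so $\tau=E-\sum_i(a_i+1)L_{y_i}$
is defined on $B$. Stably $E'-TP'$ is the restriction of
$\tau'=\tau-\sum_lL'_l$.

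Let $Z$ be the zero set of any transversal section of $E'$. Both
$[Z]$ and $\varphi'_*[M]$ are dual to the top Stiefel--Whitney class
of $E'$. By Proposition \ref{t4.3}, $Z$ and $M$ have the same class
in $\Omega_d(B',\tau')$, for any choice of the stable trivialization
on $M$. The space $P'$ contains the $(d+1)$-skeleton of $B'$. So a
bordism between them can be deformed into $P'$ with fixed boundary.
The rank of $E'$ is at least $Q\geq d+3$. By Lemma \ref{t4.2}, $M$ is
diffeomorphic to the zero set of a transversal section of $E'$.
Proposition \ref{t5.1} (a) gives (ii).

(ii)$\Rightarrow$(iii). The stratum is the real zero set of
multihomogeneous polynomials, and their differentials are independent
at its points. By Bertini's theorem, independence at all complex
zeros holds on a Zariski open and dense set of coefficients. This set
contains real coefficients arbitrarily close to the given ones. The
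real zero set changes only by an isotopy.

(iii)$\Rightarrow$(i). This is Lemma \ref{t4.1} (c). \hfill$\Box$

\end{document}
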